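# A Polynomial-Time Relative of Winnow with an Asymptotically Optimal Mistake Bound for Gaps $n^{-1/2}\ll\delta\ll 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a mistake-driven linear-threshold algorithm for data with $n$ boolean attributes that are linearly separable with gap $\delta$. For any fixed small $\epsilon>0$, and without being told $\delta$, it makes at most
$$(2+O(\epsilon))\,\delta^{-2}\ln(1+n\delta^2)+O_\epsilon(\delta^{-2})$$
mistakes. This improves asymptotically on the bound $16\delta^{-2}\log(8n/\delta)$ of Littlestone and Mesterharm. For polynomially small gaps it also improves on the bound $2\delta^{-2}\ln 2n$ of tuned Winnow family algorithms. When $\delta\to0$ and $n\delta^2\to\infty$, no deterministic learner has a better leading constant. Predictions take linear time. Updates can be done in polynomial time by sampling, in which case the bound holds with high probability.

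## 1 Introduction

An on-line learner meets its data one trial at a time. It receives an instance $\mathbf x\in\{0,1\}^n$, guesses a label, and is then shown the true label $y\in\{0,1\}$. We count its wrong guesses. A learner is *mistake-driven* if a correct guess leaves its state unchanged.

We say that a sequence of trials has *gap* $\delta$ if there are nonnegative $\gamma_i,\overline\gamma_i$ with total sum 1, and thresholds $0\le b_0<b_1\le1$ with $b_1-b_0=\delta$, such that in every trial
$$\sum_{i=1}^n\big(\gamma_ix_i+\overline\gamma_i(1-x_i)\big)\quad\text{is at most } b_0 \text{ if } y=0,\text{ and at least } b_1\text{ if } y=1 .$$
Under this assumption Littlestone and Mesterharm [LM96] bound the mistakes of their parameter-free algorithm *SASB* by $\frac{16}{\delta^2}\log\frac{8n}{\delta}$.

Under the same assumption, we show that the best possible deterministic mistake bound is
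$$(2+o(1))\,\frac{\ln(n\delta^2)}{\delta^2}\qquad\text{as }\delta\to0\text{ and }n\delta^2\to\infty .$$
Randomized predictions halve this, in expectation, on a sequence fixed in advance. Our algorithm, *MCEB*, and a randomized variant come arbitrarily close to these constants. They use linear-threshold hypotheses, need no knowledge of $\delta$, $b_0$ or $b_1$, and have polynomial-time Monte Carlo implementations.

There are two costs relative to *SASB*. Updates take polynomial rather than linear time. Our lower-order terms also have very large constants, so the gain is asymptotic.

The strongest earlier bounds that we know for efficient learners are of two kinds. The first comes from the Winnow family [Lit88, Lit89, LW94], where exponential weights tuned to $b_0$ and $b_1$ give $2\delta^{-2}\ln 2n$. The $p$-norm algorithms [GLS01, Gen03] obtain $O(\delta^{-2}\log n)$ without tuning. An expert algorithm of Cai et al., described in [CD26], obtains the tuned regret constant for large $n$ without knowing the horizon. All of these bounds keep the factor $\ln n$.

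The second kind comes from cutting planes [MT94]. The optimal Euclidean separation method of [OG26] gives $O(n\log(2/\delta))$ here, which remains better than our bound when $\delta^{-2}\gg n\log n$. For larger gaps the comparison is as follows, with $\alpha$ fixed and logarithms taken to be natural.

| Bound | $\delta=n^{-\alpha}$, $0<\alpha<\frac12$ | $\delta=n^{-1/2}$ |
|---|---|---|
| *SASB* | $(16+16\alpha+o(1))\,\delta^{-2}\ln n$ | $O(n\log n)$ |
| Tuned exponential weights | $(2+o(1))\,\delta^{-2}\ln n$ | $O(n\log n)$ |
| Cutting planes | $O(n\log n)$ | $O(n\log n)$ |
| This paper | $(2-4\alpha+o(1))\,\delta^{-2}\ln n$, optimal | $O(n)$ |

If constants and running time are ignored, the order $\delta^{-2}\log(2+n\delta^2)$ follows from standard tools. One sparsifies the target by Maurey's sampling argument and runs Weighted Majority over the exponentially many sparse votes. Our contributions are the exact constant and its attainment in polynomial time with the gap unknown.

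The work closest in spirit is [BGMM26]. It beats regret-based rates in other geometries by using every past constraint and covering the domain by smaller uniformly convex balls. Its rates are tight up to logarithmic factors, and its algorithm takes exponential time.

Section 2 describes an algorithm for a known gap. Section 3 builds *MCEB* from it and proves the mistake bound. Section 4 proves the lower bound, and Section 5 concludes.

## 2 An Averaging Algorithm

Write $\tilde{\mathbf x}=(1,2x_1-1,\dots,2x_n-1)$, with coordinates numbered from 0, and represent a trial by $\mathbf g=(2y-1)\tilde{\mathbf x}$. Write $t_+=\max\{t,0\}$. For $r\ge1$ let
$$B_r=\Big\{\mathbf w\in\mathbb R^{n+1}:|w_0|\le r,\ \sum_{i=1}^n|w_i|\le r\Big\}.$$
Given a sequence with gap $\delta$, put $u_0=(1-b_0-b_1)/\delta$ and $u_i=(\gamma_i-\overline\gamma_i)/\delta$. Then
$$\mathbf u\in B_{1/\delta}\quad\text{and}\quad\mathbf u\cdot\mathbf g\ge1\text{ in every trial.}\tag{1}$$

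An entropy penalty charges about $\ln n$ per unit of weight when the target is concentrated on a few attributes. We cap this charge at about $\ln(n/r^2)$. The cap removes the curvature of the penalty at large weights. We restore it with a quadratic term centered at a point $\mathbf z$, and then average over all centers.

Fix an accuracy $\epsilon$ such that $1/\epsilon$ is an integer of at least 100, and put $\eta=\epsilon^{24}$. For a radius $r\ge1$ define
$$\Lambda=1+\frac{\epsilon^{-28}n}{r^2},\qquad F(r)=r^2(2+\ln\Lambda),\qquad a=\frac{\epsilon r}{n},\qquad \beta=(1+2\epsilon)\eta r,$$
$$\tau_0^2=\frac{\epsilon r}{\beta},\qquad \tau_1^2=\dots=\tau_n^2=\tau^2=\frac{a\Lambda}{\beta}.$$
The capped entropy and the full penalty are
$$h(w)=\beta\int_0^{|w|}\ln\min\{1+t/a,\Lambda\}\,dt,\qquad f(\mathbf z,\mathbf w)=\sum_{i=1}^nh(w_i)+\sum_{i=0}^n\frac{(z_i-w_i)^2}{2\tau_i^2}.$$
The function $f$ is jointly convex in $(\mathbf z,\mathbf w)$.

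For a nonempty closed convex set $K\subseteq B_r$, let $\phi_K(\mathbf z)=\min_{\mathbf w\in K}f(\mathbf z,\mathbf w)$, and let $\mathbf w_K(\mathbf z)$ be the unique minimizer. Put
$$Z(K)=\int_{\mathbb R^{n+1}}e^{-\phi_K(\mathbf z)}\prod_{i=0}^n\frac{dz_i}{\sqrt{2\pi}\,\tau_i},\qquad Z(\emptyset)=0.$$
Let $\mu_K$ be the distribution with density proportional to $e^{-\phi_K}$. It plays the role of a posterior, although it does not come from Bayes' rule. The *barycenter* of $K$ is $\overline{\mathbf w}(K)=E_{\mu_K}\mathbf w_K(\mathbf z)$.

This gives the following algorithm. (*CEB* abbreviates "Capped Entropy Barycenter.")

**Algorithm** *CEB*$(r)$. The state is a polytope $K$ and a hypothesis $\mathbf v$.

**Initialization** Set $K\leftarrow B_r$.

**Hypothesis** Use any $\mathbf v$ with $\|\mathbf v-\overline{\mathbf w}(K)\|_1\le\epsilon^4$.

**Update** Given $\mathbf g$, set $K\leftarrow K\cap\{\mathbf w:\mathbf w\cdot\mathbf g\ge1\}$. Stop if $K$ is empty.

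Several ingredients are borrowed. Minimizing an entropy subject to all past constraints is the totally corrective update of [WLR06]. Averaging consistent hypotheses underlies Bayes point machines [HGC01] and the center of gravity method [BV04]. With $h=0$ and rescaled coordinates, $Z$ is the Wills functional of convex geometry, which was applied to sequential prediction in [Mou23].

## 3 A Mistake-Driven Algorithm

Restarting with a larger radius whenever a guess fails would lose the leading constant. Instead we let copies with different radii share their examples. The copies have limited lifetimes, as in [HS09], and are combined by regret matching [HM00].

Let $r_j=(1+\epsilon)^j$ and $F_j=F(r_j)$ for $j\ge0$. Define the loss
$$\ell(s)=\min\{(1-s)_+^2,\ \epsilon^{-4}\}.$$

**Algorithm** *MCEB*. The state consists of a clock $m$ and some *active* copies of *CEB*. Copy $j$ has radius $r_j$, hypothesis $\mathbf v_j$ and a *deficit* $d_j$. It is started, with $d_j=0$, as soon as $m\ge\epsilon F_j$. It is discarded for good once $m>3F_j$ or its polytope is empty.

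**Initialization** Set $m\leftarrow0$.

**Prediction** If no active copy has a positive deficit, let $\mathbf v=\mathbf 0$. Otherwise let $\pi_j=(d_j)_+/\sum_i(d_i)_+$ over the active copies. Let $\mathbf v$ be the average of those $\mathbf v_j$ with $\pi_j\ge\epsilon^3$, with weights proportional to $\pi_j$. Predict 1 exactly when $\mathbf v\cdot\tilde{\mathbf x}>0$.

**Update** After a mistake, set the *charge* $c$ to 1. For each active $j$, add $(1-\epsilon)c-\ell(\mathbf v_j\cdot\mathbf g)$ to $d_j$ and pass $\mathbf g$ to copy $j$. Add $c$ to $m$, and then start and discard copies.

The *randomized variant* predicts 1 with probability $\frac12+\mathbf v\cdot\tilde{\mathbf x}$, clipped to $[0,1]$. It updates whenever $\mathbf v\cdot\mathbf g<\frac12$, with charge $c=\min\{(1-\mathbf v\cdot\mathbf g)^2,2\}$.

**Theorem 1** *Let $1/\epsilon\ge100$ be an integer, let the sequence of trials have gap $\delta$, and put*
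$$M=\frac{2+31\epsilon}{\delta^2}\Big(\ln(1+n\delta^2)+29\ln\frac1\epsilon\Big)+3\epsilon^{-50}.$$

*(a) MCEB makes at most $M$ mistakes.*

*(b) On a sequence fixed in advance, the randomized variant makes at most $M/2$ mistakes in expectation over its predictions.*

*(c) A prediction takes $O(n)$ arithmetic operations. For any $\rho\in(0,1)$, the hypotheses of the copies can be computed by sampling so that, with probability at least $1-\rho$, all of them meet the tolerance $\epsilon^4$ and every update takes time polynomial in $n$, $1/\delta$, $1/\epsilon$ and $\log(1/\rho)$. This holds even if each trial is chosen with knowledge of the learner's state.*

Parts (a) and (b) hold for any hypotheses that meet the tolerance. With exact barycenters, *MCEB* is deterministic.

We measure the progress of a copy by $\ln Z(K)$. Lemma 1 limits how far this quantity can fall. Lemmas 2 and 3 show that it falls when the copy suffers loss. In these lemmas $r\ge1$ is fixed and $K\subseteq B_r$ is nonempty, closed and convex.

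**Lemma 1** $\ \ln\big(Z(B_r)/Z(K)\big)\le(1+4\epsilon)\eta F(r)+1/(\epsilon\eta)$.

*Proof.* Choose $\mathbf w\in K$. Since $\phi_K(\mathbf z)\le f(\mathbf z,\mathbf w)$ and $h(w)\le\beta|w|\ln\Lambda$, Gaussian integration gives
$$\ln Z(K)\ge-\beta r\ln\Lambda\ge-(1+2\epsilon)\eta F(r).\tag{2}$$

To bound $Z(B_r)$, let $\sigma=2+\ln\Lambda$ and $\lambda=\epsilon\eta r\sigma$. We have $\tau^2\ge\epsilon^{-27}/(2\eta r^2)\ge(\epsilon\eta r)^{-2}$, so $\lambda\tau\ge\sigma\ge2$. Dropping $h$ and adding the nonpositive term $\lambda(\sum_{i\ge1}|w_i|-r)$ gives
$$\phi_{B_r}(\mathbf z)\ge\frac{(|z_0|-r)_+^2}{2\tau_0^2}-\lambda r+\sum_{i=1}^nH(z_i),\qquad H(z)=\min_{w\in\mathbb R}\Big(\lambda|w|+\frac{(z-w)^2}{2\tau^2}\Big).$$
Here $H(z)=z^2/(2\tau^2)$ for $|z|\le\lambda\tau^2$, and $H(z)=\lambda|z|-\lambda^2\tau^2/2$ otherwise. Hence
$$\int e^{-H(z)}\frac{dz}{\sqrt{2\pi}\,\tau}\le1+\frac{2e^{-\lambda^2\tau^2/2}}{\sqrt{2\pi}\,\lambda\tau}\le1+e^{-\sigma}\le1+\frac1\Lambda .$$
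Coordinate 0 contributes the factor $1+2r/(\sqrt{2\pi}\tau_0)$, which is at most $e^r$ because $\tau_0\ge1$. Thus $\ln Z(B_r)\le r+\lambda r+n/\Lambda$.

Now $r\le\epsilon\eta r^2+1/(\epsilon\eta)$, $\lambda r=\epsilon\eta F(r)$ and $n/\Lambda\le\epsilon\eta r^2$. Since $2r^2\le F(r)$, we get $\ln Z(B_r)\le2\epsilon\eta F(r)+1/(\epsilon\eta)$. Combine this with (2). ∎

**Lemma 2** *For all $\mathbf z$ and all $\mathbf w\in K$,*
$$f(\mathbf z,\mathbf w)\ge\phi_K(\mathbf z)+\frac\eta2\|\mathbf w-\mathbf w_K(\mathbf z)\|_1^2 .$$

*Proof.* The function $f(\mathbf z,\cdot)$ is a sum of continuously differentiable, piecewise smooth functions of single coordinates. For $i\ge1$ the second derivative is at least $\beta/(a+|w_i|)$. This comes from $h$ when $a+|w_i|<a\Lambda$, and from the quadratic term otherwise. For $i=0$ the second derivative is $\beta/(\epsilon r)$.

On $B_r$ the reciprocals of these lower bounds sum to at most $(na+r+\epsilon r)/\beta=1/\eta$. By Cauchy–Schwarz, the second derivative along a segment in $B_r$ with direction $\mathbf d$ is at least $\eta\|\mathbf d\|_1^2$ almost everywhere. Integrate from $\mathbf w_K(\mathbf z)$ to $\mathbf w$. The first derivative at the start is nonnegative by optimality. ∎

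The next lemma is the main step. A Grünbaum-type inequality would lose a constant factor, which we cannot afford. We use Lemma 2 for the typical centers $\mathbf z$, and use log-concavity only to show that rare centers cannot pull the average far down.

**Lemma 3** *Let $\|\mathbf g\|_\infty\le1$, let $K'=K\cap\{\mathbf w:\mathbf w\cdot\mathbf g\ge1\}$ be nonempty, and let $\|\mathbf v-\overline{\mathbf w}(K)\|_1\le\epsilon^4$. Then*
$$\ell(\mathbf v\cdot\mathbf g)\le\frac2\eta\ln\frac{Z(K)}{Z(K')}+\epsilon .$$

*Proof.* Put $p=1-Z(K')/Z(K)$ and $\kappa=\sqrt{2p/\eta}$. Since $p\le\ln(Z(K)/Z(K'))$, it suffices to prove $\ell(\mathbf v\cdot\mathbf g)\le\kappa^2+\epsilon$. This is immediate if $\kappa\ge\epsilon^{-2}$. So assume $\kappa<\epsilon^{-2}$, which means $p<\epsilon^{20}/2$.

Draw $\mathbf z$ from $\mu_K$, and put
$$s=\mathbf w_K(\mathbf z)\cdot\mathbf g,\qquad D=(1-s)_+,\qquad G=E(s-1)_+ .$$
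Every point of $K'$ is at $\ell_1$ distance at least $D$ from $\mathbf w_K(\mathbf z)$. So Lemma 2 gives
$$1-p\le Ee^{-\eta D^2/2}\le E\frac1{1+\eta D^2/2}.$$
In terms of the function $\psi(t)=\frac{\eta t^2/2}{1+\eta t^2/2}$, which increases for $t\ge0$, this says
$$E\psi(D)\le p.\tag{3}$$
Let $V=\epsilon^{-16}$, so that $\eta V^2=\epsilon^{-8}$, and let $X=\min\{D,V\}$. We bound $EX$ and $E(D-X)$ separately.

*The typical part.* We have $\eta X^2/2\le\epsilon^{-8}\psi(X)$, so $E[\eta X^2/2]\le\epsilon^{12}$ by (3). Cauchy–Schwarz and (3) then give
$$(EX)^2\le E\Big[\frac{X^2}{1+\eta X^2/2}\Big]\,E\big[1+\eta X^2/2\big]\le\kappa^2(1+\epsilon^{12}).$$
Hence $EX\le\kappa+\epsilon^{10}$.

*The tail.* Define $Q(b)=Z(K\cap\{\mathbf w:\mathbf w\cdot\mathbf g\le b\})/Z(K)$. The added constraint leaves $\phi_K(\mathbf z)$ unchanged when $s\le b$. By Lemma 2 it raises $\phi_K(\mathbf z)$ by at least $\eta(s-b)^2/2$ otherwise. Thus
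$$\Pr(s\le b)\le Q(b)\le Ee^{-\eta(s-b)_+^2/2}.\tag{4}$$

The map
$$(\mathbf z,b)\mapsto\min\{f(\mathbf z,\mathbf w):\mathbf w\in K,\ \mathbf w\cdot\mathbf g\le b\},$$
with value $+\infty$ when the constraints are infeasible, is convex. Prékopa's theorem [Pre73] states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. So $Q$ is log-concave.

We estimate $Q$ at two points. Since $\psi(V/2)\ge\frac12$, (3) gives $\Pr(D\ge V/2)\le2p\le\epsilon^{20}$. By (4),
$$Q(1-V)\le\epsilon^{20}+e^{-\eta V^2/8}\le q,\qquad\text{where } q=2\epsilon^{20}.$$
Markov's inequality and (4) give $Q(1+2G)\ge\frac12$.

The two points are $W=V+2G$ apart. Log-concavity therefore implies, for $t\ge0$,
$$Q(1-V-t)\le q\,(2q)^{t/W}\le qe^{-t/W}.$$
Using (4) once more,
$$E(D-X)=\int_0^\infty\Pr(s\le1-V-t)\,dt\le qW\le2\epsilon^4+G .$$

*Combining the parts.* Since $1-Es=ED-G$, the term $G$ cancels and $1-Es\le\kappa+3\epsilon^4$. Also $Es=\overline{\mathbf w}(K)\cdot\mathbf g$, so $1-\mathbf v\cdot\mathbf g\le\kappa+4\epsilon^4$. Finally,
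$$(\kappa+4\epsilon^4)^2\le\kappa^2+8\epsilon^2+16\epsilon^8\le\kappa^2+\epsilon .\qquad∎$$

**Proof of Theorem 1(a) and (b).** In both versions of the algorithm, each charge satisfies
$$\tfrac14\le c\le\min\{(1-\mathbf v\cdot\mathbf g)_+^2,\,2\}.\tag{5}$$
In particular, at most $4m$ updates have occurred when the clock reads $m$.

For *MCEB* the clock counts mistakes. The randomized variant cannot err on a trial without an update. On a trial with an update it errs with probability $\min\{\frac12-\mathbf v\cdot\mathbf g,\,1\}\le c/2$. So both claims follow if the clock never exceeds $M$.

*Few copies are active.* Differentiation gives $1\le d\ln F/d\ln r\le2$. Hence
$$1+\epsilon\le F_{j+1}/F_j\le(1+\epsilon)^2.\tag{6}$$
An active copy has $m/3\le F_j\le m/\epsilon$. So at most $1+\ln(3/\epsilon)/\ln(1+\epsilon)\le\epsilon^{-2}$ copies are active at once.

*Deficits stay small.* Consider an update. Write $\ell_j=\ell(\mathbf v_j\cdot\mathbf g)$ and $\Delta_j=(1-\epsilon)c-\ell_j$. We claim that $\sum_j(d_j)_+\Delta_j\le0$. This is trivial if no deficit is positive. Otherwise we must show that $\sum_j\pi_j\ell_j\ge(1-\epsilon)c$.

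If a copy used in the average has $\ell_j=\epsilon^{-4}$, it alone contributes at least $1/\epsilon\ge c$. If not, every copy used has $\ell_j=(1-\mathbf v_j\cdot\mathbf g)_+^2$. These copies have total weight at least $1-\epsilon^{-2}\epsilon^3=1-\epsilon$, so Jensen's inequality and (5) prove the claim.

Now $(d+\Delta)_+^2\le d_+^2+2d_+\Delta+\Delta^2$, and $|\Delta_j|\le\epsilon^{-4}$. So an update raises $\sum_j(d_j)_+^2$ by at most $\epsilon^{-10}$. Starting or discarding a copy does not raise this sum. After every update, each copy that took part therefore has
$$d_j\le2\epsilon^{-5}\sqrt m\le\epsilon m+\epsilon^{-11}.\tag{7}$$

*One copy bounds the clock.* Let $j$ be the least index with $r_j\ge1/\delta$ and $F_j\ge\epsilon^{-50}$. By (6),
$$F_j\le(1+\epsilon)^2\max\{F(1/\delta),\ \epsilon^{-50}\}.\tag{8}$$
Until copy $j$ starts, $m<\epsilon F_j$. If it starts, it does so at a clock value $m_0\le\epsilon F_j+2$. By (1) its polytope always contains $\mathbf u$.

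Consider the clock value $m$ just after any update in which this copy took part. Summing Lemma 3 over its updates and applying Lemma 1 bounds its total loss by
$$(2+8\epsilon)F_j+2\epsilon^{-49}+4\epsilon m .$$
The total loss also equals $(1-\epsilon)(m-m_0)-d_j$. With (7) this yields
$$(1-6\epsilon)m\le(2+9\epsilon)F_j+2+\epsilon^{-11}+2\epsilon^{-49}\le(2+12\epsilon)F_j .$$
Since $\epsilon\le1/100$, we get $m\le(2+26\epsilon)F_j<3F_j$. So copy $j$ is never discarded, and this bound holds throughout the run.

By (8), $m\le(2+31\epsilon)\max\{F(1/\delta),\epsilon^{-50}\}$. Finally $F(1/\delta)\le\delta^{-2}\big(\ln(1+n\delta^2)+29\ln(1/\epsilon)\big)$, so $m\le M$. ∎

**Proof of Theorem 1(c).** The vector $\mathbf v$ changes only at updates, so a prediction is one inner product. For updates we use two standard results.

- A convex Lipschitz function with efficiently computable values can be minimized over an explicitly given rational polytope to within $\zeta$, in time polynomial in the input size and $\log(1/\zeta)$. Emptiness of the polytope can also be tested in polynomial time [GLS88].
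- Let $\phi$ be convex and Lipschitz on a cube. A Metropolis walk samples the density proportional to $e^{-\phi}$ on the cube to within total variation distance $\zeta$. The number of steps is polynomial in the dimension, the side length, the Lipschitz constant and $1/\zeta$ [AK91, LV07].

An active copy has $1\le r^2\le m/\epsilon$ and has received at most $4m$ constraints. Its parameters and their reciprocals are thus polynomially bounded in $n$, $m$ and $1/\epsilon$. With $n$ auxiliary variables, $K$ is described by $O(n+m)$ inequalities. The first result evaluates $\phi_K(\mathbf z)$, and by Lemma 2 an approximate minimizer is close to $\mathbf w_K(\mathbf z)$.

Next we restrict $\mu_K$ to a cube. We have $\phi_K(\mathbf z)\ge\sum_i(|z_i|-r)_+^2/(2\tau_i^2)$. Together with (2), this gives
$$\mu_K\big(|z_i|>r+t\tau_i\text{ for some }i\big)\le(n+1)\,e^{-t^2/2}\,\Lambda^{\beta r}\prod_{i=0}^n(1+r/\tau_i).$$
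So a cube of polynomial side carries all but $\zeta$ of the mass. On this cube the partial derivatives $(z_i-w_{K,i}(\mathbf z))/\tau_i^2$ of the convex function $\phi_K$ are polynomially bounded. The second result now samples $\mu_K$. The walk uses $\phi_K$ only in its acceptance probabilities, so sufficiently accurate evaluations add at most $\zeta$ to the total variation error.

Each $\mathbf w_K(\mathbf z)$ has $\ell_1$ norm at most $2r$. Take $\zeta$ to be a small constant multiple of $\epsilon^4/r$. By Hoeffding's inequality in each coordinate, averaging $\mathrm{poly}(n,r,1/\epsilon)\log(2/\rho')$ independent samples of $\mathbf w_K(\mathbf z)$ meets the tolerance with probability at least $1-\rho'$.

Use fresh randomness and $\rho'=\rho/(2k^2)$ for the $k$th such computation. Its guarantee holds conditionally on the past, so all computations succeed with probability at least $1-\rho$. On that event $m\le M$, which gives the stated running time. ∎

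## 4 A Lower Bound

We now construct a large set of instances on which every labeling has gap $\delta$. Geometrically, we show that the convex hull of $n$ random sign vectors contains a cube. The use of $\varepsilon$-nets for such inclusions is due to Vu [Vu05]; see also [HLO21]. Large-deviation estimates for these polytopes go back to [DFM92].

**Theorem 2** *There is an absolute constant $L_0$ such that the following holds whenever $0<\delta\le\frac12$ and $L=\ln(n\delta^2)\ge L_0$. There are*
$$k=\left\lfloor\frac{2(L-8\sqrt L)}{\delta^2(1+\delta^2)}\right\rfloor$$
*instances in $\{0,1\}^n$ on which every labeling has gap $\delta$. Hence every deterministic learner makes at least $k$ mistakes on some sequence with gap $\delta$, and every randomized learner makes at least $k/2$ in expectation on some fixed such sequence.*

*Proof.* Let $P$ be the uniform distribution on $\{-1,1\}^k$. We first show that for every nonzero $\boldsymbol\alpha\in\mathbb R^k$,
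$$P\big(\boldsymbol\alpha\cdot\boldsymbol\xi\ge\delta\|\boldsymbol\alpha\|_1\big)\ge p,\qquad\text{where }p=\tfrac1{24}e^{-L+\sqrt L/2}.\tag{9}$$
By symmetry we may assume that all $\alpha_t\ge0$. Let $P'$ make the signs $\xi_t$ independent with mean $\delta$. Expectations below are under $P'$.

The variable $Y=\boldsymbol\alpha\cdot\boldsymbol\xi-\delta\|\boldsymbol\alpha\|_1$ has mean zero. Each $\xi_t-\delta$ has kurtosis $(1+3\delta^2)/(1-\delta^2)\le3$, so $EY^4\le3(EY^2)^2$. The inequalities of Hölder and Cauchy–Schwarz give
$$\sqrt{EY^2/3}\le E|Y|=2EY_+\le2\sqrt{EY^2\cdot P'(Y\ge0)} .$$
Thus $P'(Y\ge0)\ge1/12$.

The log-likelihood ratio $R=\ln(dP'/dP)=\sum_t\ln(1+\delta\xi_t)$ satisfies
$$ER=k\sum_{i\ge1}\frac{\delta^{2i}}{2i(2i-1)}\le\frac{k\delta^2(1+\delta^2)}2\le L-8\sqrt L,$$
$$\operatorname{Var}R=k(1-\delta^2)\operatorname{artanh}^2\delta\le k\delta^2\le2L .$$
Since $5\sqrt2<7.5$, Chebyshev's inequality gives $P'(R>L-\sqrt L/2)\le1/25$. Therefore
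$$P(Y\ge0)\ge\big(\tfrac1{12}-\tfrac1{25}\big)e^{-L+\sqrt L/2}\ge p,$$
which proves (9).

The $\varepsilon$-net theorem [BEHW89] provides an absolute constant $C$ with the following property for $p\le\frac12$. With positive probability, a sample of at least $C(k/p)\ln(1/p)$ independent points from a distribution on $\mathbb R^k$ meets every halfspace of probability at least $p$. In our case, for $L_0$ large enough,
$$\frac kp\ln\frac1p\le48L(L+4)e^{-\sqrt L/2}\,n\le\frac nC .$$

So there are $\boldsymbol\xi^1,\dots,\boldsymbol\xi^n\in\{-1,1\}^k$ with $\max_i\boldsymbol\alpha\cdot\boldsymbol\xi^i\ge\delta\|\boldsymbol\alpha\|_1$ for every $\boldsymbol\alpha$. By the separating hyperplane theorem, their convex hull contains $[-\delta,\delta]^k$.

Let attribute $i$ of instance $t$ be $x_{t,i}=(1+\xi^i_t)/2$. For any labels $y_1,\dots,y_k$, choose convex weights $\gamma_i$ with $\sum_i\gamma_i\xi^i_t=\delta(2y_t-1)$ for all $t$. Then $\sum_i\gamma_ix_{t,i}$ equals $(1+\delta)/2$ when $y_t=1$, and $(1-\delta)/2$ when $y_t=0$. The labeling thus has gap $\delta$, with all $\overline\gamma_i=0$.

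Against a deterministic learner, contradict each prediction. Against a randomized learner, uniformly random labels force $k/2$ expected mistakes, so some fixed labeling forces at least that many. ∎

**Corollary 3** *As $\delta\to0$ and $n\delta^2\to\infty$, the optimal deterministic mistake bound for sequences with gap $\delta$ is $(2+o(1))\delta^{-2}\ln(n\delta^2)$. The optimal expected bound for randomized learners on fixed sequences is $(1+o(1))\delta^{-2}\ln(n\delta^2)$. If also $n\delta^2\ge\ln n$, then MCEB and its randomized variant attain these bounds with an $\epsilon$ that depends only on $n$.*

*Proof.* Theorem 2 gives the lower bounds. For the upper bounds, apply Theorem 1 with exact barycenters, take the limit with $\epsilon$ fixed, and then let $\epsilon\to0$.

For the last claim take $1/\epsilon=\max\{100,\lceil\ln\ln n\rceil\}$. Then $\ln(1/\epsilon)=o(\ln(n\delta^2))$ and $\epsilon^{-50}=o(\ln n)$. The latter term is negligible, because $\delta^{-2}\ln(n\delta^2)\ge\ln n$ whenever $n\delta^2\ge e$. ∎

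## 5 Conclusion

For $n^{-1/2}\ll\delta\ll1$, the correct logarithm in the mistake bound is $\ln(n\delta^2)$. It shrinks as the gap shrinks, whereas the logarithm in the bound for *SASB* grows. Our algorithm obtains the saving by storing its mistakes and using the fact that the target satisfies each of them separately. *SASB* and Winnow retain only sums over their mistakes.

We do not know whether the optimal constant can be reached with linear-time updates, or with deterministic polynomial-time updates. Our analysis also requires exact separability, since one mislabeled example can remove the target from a polytope. Replacing the hard constraints by convex losses would preserve log-concavity, and may give a version that tolerates noise.
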